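# A Sharp Hölder Threshold for Distributed Non-convex Optimization without Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objectives in distributed optimization are often continuous on the feasible set but have infinite slope on its boundary. Kao and Subramanian observed numerically that the NEXT algorithm of Di Lorenzo and Scutari can stall on such a problem, and proposed running it on smooth approximations. We ask when the unsmoothed algorithm actually fails. Suppose that the normal derivatives grow like $\mathrm{dist}^{\,p-1}$ near the boundary. On flat faces, NEXT finds stationary solutions for every $p>0$. On a curved boundary of class $C^{1,q-1}$ it does so for $p>1/q$, and this threshold is sharp. For $C^2$ boundaries the threshold is $1/2$ on every network, and at $p=1/2$ an explicit curvature index decides which boundary points trap the algorithm. We deduce that the observed stall is permanent, and we obtain a convergence guarantee for a multi-cell resource allocation problem with unbounded gradients.

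## 1. Introduction

In many networked systems, nodes must minimize a sum of private non-convex objectives while communicating only with their neighbors. A basic algorithm for this task is *NEXT* [5]. Each node solves a strongly convex model of the problem, moves a small fraction of the way to the solution, and averages its iterate and gradient estimate with its neighbors. The analysis of NEXT and of its extensions [11] assumes Lipschitz gradients. Decentralized methods can diverge without this assumption [7], and recent work handles local or generalized smoothness by clipping [3, 10].

Entropies, fractional powers and perspective functions pose a different difficulty: their gradients are infinite on the boundary of the feasible set. In the centralized, linearly constrained case, such objectives can be treated by interior-point methods [6]. Kao and Subramanian [8] treat them by feeding NEXT a sequence of smooth approximations. They also localize NEXT, so that each node stores only the variables it depends on. Their convergence theorem makes no claim about boundary limit points at which the gradient is infinite.

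**Motivating Example.** Two problems in [8] have such boundary points. One is a relaxed sum-rate maximization over a product of simplices. The other is the tilted hemisphere
$$\min\ \sqrt{1-x_1^2-x_2^2}+x_1/2\qquad\text{over the unit disc},\tag{1.1}$$
on which NEXT appears in simulations to stop at an unremarkable point of the circle. Both are smoothed in [8] because their gradients are unbounded. This raises a prior question: *which unbounded gradients actually make NEXT fail?*

The answer depends on the shape of the boundary, for the following heuristic reason. Suppose the iterate is at depth $\delta$ below a curved boundary, where the normal derivative has size $\delta^{p-1}$. The model solution is then a boundary point displaced sideways by about $\delta^{1-p}$. A step of size $\alpha$ toward it loses depth $\alpha\delta$. However, the step follows a chord, and this regains depth of order $\alpha\delta^{2-2p}$. If $p>1/2$ the gain wins and the iterate keeps moving. If $p<1/2$ the depth decays exponentially in $\sum\alpha$, and the path has finite length.

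In this paper we prove that this threshold governs the distributed algorithm. The main obstacle is that the gradient estimates remember arbitrarily large gradients, taken by different nodes at different points. We control them by showing that the depth of the average iterate bounds the disagreement of all recent normal directions. The two motivating problems turn out to behave differently. The resource allocation problem needs no smoothing, while (1.1) sits exactly at the critical exponent and defeats NEXT from almost every starting point.

Convergence of feasible-direction methods to non-stationary points, or *jamming*, goes back to Wolfe [12]. Related failures occur for Bregman methods with singular kernels [4], and for reweighted least squares when smoothing is removed too quickly [9]. Here the metric is regular and every subproblem contains all the constraints, so the failure comes from the objective and the curvature. To our knowledge the threshold is new even for one node, where NEXT is a damped projected gradient method.

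Section 2 gives the model and Section 3 the results. Section 4 discusses two examples, Section 5 treats resource allocation, and Section 6 concludes. The theorems are proved in the appendices.

## 2. Preliminaries

We use the localized model of [8], without a non-smooth convex term. Nodes $i=1,\dots,I$ solve
$$\min_{x\in\mathcal K}\ F(x)=\sum_i f_i(x),\qquad x=(x^1,\dots,x^M)\in\mathcal K=\mathcal K_1\times\dots\times\mathcal K_M\subset\mathbb R^d .$$
Block $x^m$ is kept by a set $\mathcal N_m$ of $I_m$ nodes, and $f_i$ depends only on the blocks in $\mathcal S_i=\{m:i\in\mathcal N_m\}$. We write $\nabla_m$ for the gradient in block $m$. The original NEXT is the case $M=1$.

**Assumption L**

**(L1)** Each block has an irreducible doubly stochastic matrix $W^m=(w^m_{ij})_{i,j\in\mathcal N_m}$ with positive diagonal.

**(L2)** The step sizes $\alpha[n]\in(0,1)$ are non-increasing, with $\sum\alpha[n]=\infty$ and $\sum\alpha[n]^2<\infty$.

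At an interior point $x$, node $i$ uses a surrogate $\tilde f_i(\cdot\,;x)$. Put $s_i(u;x)=\nabla\tilde f_i(u;x)-\nabla f_i(x)$.

**Assumption F**

**(F1)** $\tilde f_i(\cdot\,;x)$ is strongly convex, $\nabla\tilde f_i(u;x)$ is jointly continuous, and $\|s_i(u;x)\|\le C\|u-x\|$ for a constant $C$.

**(F2)** For some $\tau>0$, $\ \sum_{m\in\mathcal S_i}I_m^{-1}\langle s_i^m(u;x),u^m-x^m\rangle\ge\tau\|u-x\|^2$.

The *linearized surrogate* $\langle\nabla f_i(x),u-x\rangle+\frac{\tau_i}2\|u-x\|^2$, with $\tau_i>0$, satisfies both. More generally, (F2) follows from uniform strong convexity if the surrogate is block separable or all $I_m$ are equal.

## 3. Main Result

### 3.1. Boundary Setting and Assumptions

We allow the derivatives normal to the boundary to blow up.

**Assumption A**

**(A1)** $\mathcal K=\{x:g_l(x)\ge0,\ l=1,\dots,L\}$ is nonempty and compact. Each $g_l$ is a concave function of a single block $m(l)$, and $\nabla g_l$ is globally Hölder with exponent $q_l-1$, where $q_l\in(1,2]$. At each $z\in\mathcal K$, the gradients of the active constraints $\mathcal A(z)=\{l:g_l(z)=0\}$ are linearly independent.

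**(A2)** $f_i(x)=\varphi_i(x,g(x))$, where $g=(g_1,\dots,g_L)$ and $\varphi_i(x,t)$ involves only the blocks in $\mathcal S_i$ and their constraints. Both $\varphi_i$ and $\nabla_x\varphi_i$ are continuous on $\mathbb R^d\times[0,\infty)^L$. The derivative $\partial_l\varphi_i=\partial\varphi_i/\partial t_l$ exists and is continuous where $t_l>0$. For some $p_l\in(0,1)$, on bounded sets,
$$|\partial_l\varphi_i(x,t)|\le Ct_l^{\,p_l-1}.$$

A typical example is $f_i=h_i+\sum_la_{il}\,g_l^{p_l}$ with $h_i,a_{il}\in C^1$. The coefficients may have either sign, and the singular terms may cancel between nodes.

We need a notion of stationarity that applies where $\nabla F$ is infinite. For a set $\mathcal A$ of constraints, let $F_{\mathcal A}(x)=\sum_i\varphi_i(x,t)$, with $t_l=0$ for $l\in\mathcal A$ and $t_l=g_l(x)$ otherwise. This function is $C^1$ where the constraints outside $\mathcal A$ are positive, and it equals $F$ where those in $\mathcal A$ vanish. For $l\in\mathcal A(z)$ let
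$$c_l(z)=\sum_i\ \limsup_{x\to z,\ x\in\mathcal K,\ g_l(x)>0}\partial_l\varphi_i(x,g(x)),$$
where the sum is $+\infty$ if one of its terms is.

**Definition 3.1.** A point $z\in\mathcal K$ is a *stationary solution* if there are reals $\beta_l$ with
$$\nabla F_{\mathcal A(z)}(z)=\sum_{l\in\mathcal A(z)}\beta_l\nabla g_l(z),\qquad\beta_l+c_l(z)\ge0 .$$

If the $\varphi_i$ are $C^1$ near $(z,g(z))$, this is the KKT condition, and so agrees with the definition in [5, 8]. In general, every local minimizer is stationary. Indeed, the equation is Lagrange's condition on the face of $z$. If $\beta_l+c_l(z)<0$, then $F$ decreases along a curve that raises $g_l$ and keeps the other active constraints at zero.

### 3.2. Localized NEXT and Main Convergence Theorem

We study the algorithm of [8] with exact subproblems and no smoothing.

**Algorithm 1 (Localized NEXT).** Choose $x_i^m[0]\in\operatorname{int}\mathcal K_m$ and set $y_i^m[0]=\nabla_mf_i(x_i[0])$. For $n\ge0$, all $i$ and all $m\in\mathcal S_i$:
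$$
\begin{aligned}
u_i[n]&=\mathop{\arg\min}_{u\in\prod_{m\in\mathcal S_i}\mathcal K_m}\ \tilde f_i(u;x_i[n])+\sum_{m\in\mathcal S_i}\big\langle I_my_i^m[n]-\nabla_mf_i(x_i[n]),\,u^m\big\rangle,\\
x_i^m[n+1]&=\sum_jw^m_{ij}\big((1-\alpha[n])x_j^m[n]+\alpha[n]u_j^m[n]\big),\\
y_i^m[n+1]&=\sum_jw^m_{ij}y_j^m[n]+\nabla_mf_i(x_i[n+1])-\nabla_mf_i(x_i[n]).
\end{aligned}
$$
The output is $\bar x[n]$, where $\bar x^m[n]=I_m^{-1}\sum_{i\in\mathcal N_m}x_i^m[n]$.

Since $\alpha[n]<1$, the iterates remain interior, so every gradient evaluated is finite.

**Theorem 3.2.** *Let Assumptions A, F and L hold. Suppose that for each $l$,*
$$g_l\text{ is affine}\qquad\text{or}\qquad p_l>1/q_l .$$

*(a) The nodes asymptotically agree: $x_i^m[n]-\bar x^m[n]\to0$.*

*(b) Every limit point $z$ of $\bar x[n]$ with $F(z)=\liminf F(\bar x[n])$ is stationary. In particular, some limit point is stationary.*

*(c) If the set of values of $F$ at stationary solutions has empty interior, then $F(\bar x[n])$ converges and every limit point is stationary.*

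*Proof.* See Appendix A.

*Remark.* The condition in (c) is customary in stochastic approximation [1, 2]. By Sard's theorem, it holds when the manifolds $\{z\in\mathcal K:\mathcal A(z)=\mathcal A\}$ and the restrictions of $F$ to them are of class $C^d$.

### 3.3. Sharpness of the Threshold

The exponent $1/q$ cannot be improved for any $q$.

**Theorem 3.3.** *Let $q\in(1,2]$, $g(x)=1-|x_1|^q-|x_2|^q$ and $F=g^{1/q}+\varepsilon x_1$, with $\varepsilon>0$ small enough. Run Algorithm 1 on one node with a linearized surrogate. There is a nonempty open set of starting points from which, for all step sizes in $(0,1)$, no limit point is stationary.*

*Proof.* See Appendix B.

For $C^2$ boundaries we can locate the traps, on any network. Let $M=L=1$ and $q=2$, with $g\in C^2$, and let
$$f_i=h_i+a_i\,g^p,\qquad h_i,a_i\in C^1,\qquad0<p\le1/2.$$
Put $h=\sum h_i$ and $a=\sum a_i$. Fix $z\in\partial\mathcal K$ with $a(z)>0$. Let $P$ be the orthogonal projection onto $T=\nabla g(z)^\perp$, and let $h_T=P\nabla h(z)$. Then $z$ is stationary exactly when $h_T=0$.

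Assume that the boundary is positively curved at $z$, meaning that $Q=-P\nabla^2g(z)|_T$ is positive definite. Define
$$\Lambda(z)=\frac{2\langle h_T,Q^{-1}h_T\rangle}{a(z)^2}\quad\text{if }p=\tfrac12,\qquad\qquad\Lambda(z)=0\quad\text{if }p<\tfrac12 .$$

**Theorem 3.4.** *In this setting, let Assumptions A, F and L hold.*

*(a) Suppose $\Lambda(z)<1$. There are a neighborhood $U$ of $z$ and a constant $C_0$ with the following property. Let $X\subset U\cap\operatorname{int}\mathcal K$ be compact, and let $\alpha[0]$ be small enough, depending on $X$. If all nodes start at the same $x\in X$, they converge to a boundary point within distance $C_0\sqrt{g(x)}$ of $x$. Moreover, whenever $\alpha[0]$ is small enough, some run converges to $z$ itself.*

*(b) Suppose $\Lambda(z)>1$. Then no run converges to $z$.*

*Proof.* See Appendix C.

*Remark.* If $h_T\ne0$ in (a), we can shrink $U$ so that none of these limits is stationary. The index $\Lambda$ does not depend on the network, the surrogates, the step sizes, or the way $F$ is divided among the nodes.

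*Remark.* Every $C^2$ convex body is positively curved at a point farthest from the origin. If $d\ge2$, we can take $a=1$ and a small linear $h$ with $h_T\neq0$ at that point. Hence the threshold is exactly $1/2$ for every such body and every network.

## 4. Discussions

### 4.1. The Tilted Hemisphere

In (1.1) we have $p=1/2$, $a=1$ and $Q=2$. Thus $\Lambda(z)=z_2^2/4<1$, and every point of the circle is a trap. It was left undecided in [8] whether NEXT would reach the minimizer $(-1,0)$ if run forever. The following statement settles this without assuming small steps.

**Proposition 4.1.** *Run Algorithm 1 on (1.1) with one node, a linearized surrogate and steps satisfying (L2). From every interior starting point with $x_2\ne0$, it converges to a non-stationary point of the circle.*

*Proof.* Write $s=\sqrt{1-\|x\|^2}$ and $v=u-x$. The point $u$ is the projection onto the disc of
$$\Big(1+\frac1{\tau_1s}\Big)(x-te_1),\qquad t=\frac s{2(1+\tau_1s)}\le\frac s2 .$$
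Since $F$ is concave, $F(x+\alpha v)\le F(x)-\alpha\tau_1\|v\|^2$, so $\liminf\|v[n]\|=0$. The only interior critical point is the unique maximizer, which lies on the axis $x_2=0$. It is not a limit point, because $F$ decreases. Hence $\liminf s[n]=0$.

For small $s$ we have $u=(x-te_1)/\|x-te_1\|$, so $\|v\|\le(\frac12+o(1))s$. Therefore
$$s[n+1]^2=(1-\alpha)s^2+\alpha(1-\alpha)\|v\|^2\le(1-\alpha/2)s^2 .$$
So once $s$ is small it decreases to zero, with $\sum\alpha[n]s[n]<\infty$. The iterates thus converge to a point of the circle.

Each step multiplies $x_2$ by a positive factor, which is eventually at least $1-\alpha[n]s[n]/2$. The limit therefore has $x_2\ne0$. The only stationary points on the circle are $(\pm1,0)$. ∎

### 4.2. The Role of Assumption F2

Localization averages different blocks over different numbers of nodes. For this reason strong convexity cannot replace (F2), even for smooth problems.

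**Example 4.2.** Let $\mathcal K=[-1,1]^2$, $\mathcal N_1=\{1\}$, $\mathcal N_2=\{1,2\}$, and let all entries of the second block's matrix be $1/2$. Let $f_1=\frac12x^TAx$ and $f_2=0$. Use quadratic surrogates with Hessians $H_1$ and $H_2=1$, where
$$A=\begin{pmatrix}1&-0.99\\-0.99&1\end{pmatrix},\qquad H_1^{-1}=\begin{pmatrix}100&140\\140&199\end{pmatrix}.$$
The only stationary solution is $0$.

From a common start $x[0]\ne0$, the two copies of $x^2$ always agree, and $I_my_i^m[n]=\nabla_mF(x[n])+O(\|x[n]-x[n-1]\|)$ for $n\ge1$. For small $\alpha[0]$, induction gives $x[n]\ne0$ and $\|x[n]-x[n-1]\|\le C\alpha[0]\|x[n]\|$. If $x[n]\to0$, the constraints are eventually inactive, and
$$x[n+1]=x[n]+\alpha[n]\big(Bx[n]+O(\alpha[0]\|x[n]\|)\big),\qquad B=-\begin{pmatrix}100&140\\70&100\end{pmatrix}A .$$
Here $\operatorname{tr}B=7.9$ and $\det B=3.98$, so $B$ has two distinct positive eigenvalues. For small $\alpha[0]$, the norm of $x[n]$ in an eigenbasis then increases, a contradiction. Hence there is a non-stationary limit point.

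This example meets the hypotheses of part (a) of the main theorem in the arXiv version of [8]. A condition such as (F2) is therefore needed there too.

## 5. Application to Resource Allocation

In problem (P3) of [8], base station $b$ has the objective
$$f_b=-\sum_{i,k}w_i\Big[x_{bik}\log\Big(\sigma^2+\frac{\Gamma_{bik}+\bar\Gamma_{bik}}{x_{bik}}\Big)-x_{bik}\log(\sigma^2+\bar\Gamma_{bik})\Big],$$
extended by continuity to $x_{bik}=0$. Here $x_{bik}$ is the share of channel $k$ given to user $i$. The signal $\Gamma_{bik}$ and the interference $\bar\Gamma_{bik}$ are non-negative linear combinations of the transmit powers. The shares and powers range over a product of simplices, so (A1) holds with affine constraints. The localized method for this problem in [8] has no stationarity guarantee, because the gradient is unbounded on the boundary.

**Corollary 5.1.** *Apply Algorithm 1 with linearized surrogates to (P3), under Assumption L. Then the objective values converge and every limit point is stationary.*

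*Proof.* Identify each share and each power with the variable $t_l$ of its non-negativity constraint. The partial derivatives of $x\log(\sigma^2+S/x)$ in $x$ and $S$ are
$$\log\Big(\sigma^2+\frac Sx\Big)-\frac S{\sigma^2x+S}\qquad\text{and}\qquad\frac x{\sigma^2x+S}.$$
The first is continuous where $x>0$, and is $O(1+|\log x|)$. The second is continuous where $S>0$, and is bounded. Thus (A2) holds. Also, $F$ is analytic on the relative interior of each face, so Sard's theorem and Theorem 3.2(c) apply. ∎

## 6. Conclusion

An infinite boundary gradient does not by itself make NEXT fail. Under Assumption A, failure requires a curved constraint together with a singularity of exponent at most $1/q$. On $C^2$ boundaries the threshold is $1/2$, and the index $\Lambda$ locates the traps. We have not treated the case $\Lambda=1$, singularities in the interior, or inexact subproblems.

## Appendix A. Proof of the Main Result

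The proof has three parts. Proposition A.1 bounds the singular part of the gradient estimates in terms of the depth of the average iterate. Proposition A.2 shows that, above the threshold, this part is absorbed by the multipliers of the subproblem at almost all steps, so that $F$ decreases along limiting trajectories. The last part, from limiting trajectories to limit points, is the standard argument of stochastic approximation [1, 2].

### A.1. Notations

When one constraint $l$ is under discussion, we drop $l$ and $m=m(l)$ from $g_l,p_l,q_l,I_m,W^m$, and node indices range over $\mathcal N_m$. Then $W^r$ denotes a matrix power. Put $\theta=1-1/q$ and
$$\delta_n=g(\bar x[n]),\qquad\Pi_{k,n}=\prod_{r=k}^{n-1}(1-\alpha[r]),\qquad t_n=\sum_{k<n}\alpha[k].$$
Define the *depth gain* $E_n$ by $\delta_{n+1}=(1-\alpha[n])\delta_n+\alpha[n]E_n$.

Choose $\rho\in(0,1)$ such that $|(W^r)_{ij}-1/I|\le C\rho^r$ in every block, and let $R=\rho^{-1/4}$. Since $\alpha[n]\to0$, there is $c_0>0$ with
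$$\Pi_{k,n}\ge c_0R^{-(n-k)},\qquad g(x_j[0])\ge c_0\delta_0 .\tag{A.1}$$
The constants in Proposition A.1 depend on the run only through $c_0$. Define the *remembered depth*
$$\sigma_n=\min_{k\le n}R^{n-k}\delta_k,$$
and call $n$ *fresh* if $\sigma_n=\delta_n$.

**Concavity.** Let $D(u,w)=g(w)+\langle\nabla g(w),u-w\rangle-g(u)\ge0$. For a convex combination $w=\sum\omega_jw_j$, and for any $u$,
$$g(w)=\sum_j\omega_j\big[g(w_j)+D(w_j,w)\big],\qquad\|\nabla g(u)-\nabla g(w)\|\le CD(u,w)^\theta .\tag{A.2}$$
The identity is immediate, and the inequality is the usual co-coercivity bound. To obtain it, let $G=\|\nabla g(u)-\nabla g(w)\|$. A steepest-descent step of length $s$ for $D(\cdot,w)$ gives $0\le D(u,w)-sG+Cs^q$. Now minimize over $s$.

**Tracking.** Let $\Delta^0=\mathrm{Id}$ and $\Delta^r=W^r-W^{r-1}$. At time $n$, for an array $\zeta_j[k]$, put
$$\mathcal T_i\zeta=I\sum_{r=0}^n\sum_j\Delta^r_{ij}\,\zeta_j[n-r].$$
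Then $|\Delta^r_{ij}|\le C\rho^r$, $\ I\sum_{r\ge0}\Delta^r_{ij}=1$, and $I^{-1}\sum_i\mathcal T_i\zeta=\sum_j\zeta_j[n]$. Dominated convergence gives the following fact, in which $\zeta$ and $\zeta^*$ may depend on $n$.

**(T)** Along times $n\to\infty$, suppose that $\|\zeta_j[n-r]\|\le CR^{2r}$, that $\zeta_j^*$ is bounded, and that $\zeta_j[n-r]-\zeta_j^*\to0$ for each fixed $r$. Then $\mathcal T_i\zeta-\sum_j\zeta_j^*\to0$.

Unrolling the $y$-update shows that $I_my_i^m[n]$ is $\mathcal T_i$ applied to $\nabla_mf_j(x_j[k])$. Hence
$$I_my_i^m[n]=b_i^m+\sum_{l:\,m(l)=m}\big(\mu_{il}\nabla g_l(\bar x[n])+e_{il}\big),\tag{A.3}$$
where $b_i^m$, $\mu_{il}$ and $e_{il}$ are $\mathcal T_i$ applied, respectively, to
$$\nabla_{x^m}\varphi_j,\qquad c_{jl}[k]:=\partial_l\varphi_j,\qquad c_{jl}[k]\big(\nabla g_l(x_j[k])-\nabla g_l(\bar x[n])\big).$$
The derivatives of $\varphi_j$ are evaluated at $(x_j[k],g(x_j[k]))$.

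**Subproblems.** Write $v_i=u_i[n]-x_i[n]$ and $s_i=s_i(u_i[n];x_i[n])$. By (A1), there are multipliers with
$$I_my_i^m+s_i^m=\sum_{l:\,m(l)=m}\lambda_{il}\nabla g_l(u_i),\qquad\lambda_{il}\ge0,\quad\lambda_{il}\,g_l(u_i)=0 .\tag{A.4}$$

### A.2. Key Propositions

**Proposition A.1.** *Under Assumptions A, F and L, for any exponents $p_l$:*

*(a) $\|x_i^m[n]-\bar x^m[n]\|\le C\rho^r+C\sum_{k=n-r}^{n-1}\alpha[k]$ for $0\le r\le n$.*

*(b) $0\le g(u_i[n])\le IE_n$ and $\|\nabla g(u_i[n])-\nabla g(\bar x[n])\|\le CE_n^\theta$.*

*(c) For $k\le n$,*
$$\frac{\Pi_{k,n}}I\sum_j\big[g(x_j[k])+D(x_j[k],\bar x[n])\big]\le\delta_n .\tag{A.5}$$
*For each $\epsilon\in(0,1)$ there is $B$, depending only on $\epsilon$ and $W$, such that for $k\ge B$,*
$$g(x_j[k])\ge(1-\epsilon)\,\Pi_{k-B,k}\,\delta_{k-B}.\tag{A.6}$$

*(d) For $0\le r\le n$,*
$$|c_j[n-r]|\le CR^r\sigma_n^{p-1},\qquad\|\nabla g(x_j[n-r])-\nabla g(\bar x[n])\|\le CR^r\delta_n^\theta .$$
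*Consequently $|\mu_i|\le C\sigma_n^{p-1}$ and $\|e_i\|\le C\sigma_n^{p-1}\delta_n^\theta$.*

Let $\hat x(t)$ be the piecewise linear curve with $\hat x(t_n)=\bar x[n]$. It is Lipschitz. So every sequence $n_\nu\to\infty$ has a subsequence along which $\hat x(t_{n_\nu}+\cdot)$ converges uniformly on $[0,1]$. We call the limit $\xi$ a *limit curve*.

**Proposition A.2.** *Under the hypotheses of Theorem 3.2, $F\circ\xi$ is non-increasing for every limit curve $\xi$. If it is constant, then $\xi(0)$ is stationary.*

### A.3. Proof of Proposition A.1

(a) Since $\mathcal K$ is bounded, $x_i[n]$ differs from $\sum_j(W^r)_{ij}x_j[n-r]$ by at most $C\sum_{k=n-r}^{n-1}\alpha[k]$. The same bound holds for $\bar x[n]-\bar x[n-r]$. Now use the mixing bound on $W^r$.

(b) Apply (A.2) to $w=\bar x[n+1]=(1-\alpha)\bar x[n]+\frac\alpha I\sum_iu_i$. This gives
$$\alpha E_n=(1-\alpha)D(\bar x[n],w)+\frac\alpha I\sum_i\big[g(u_i)+D(u_i,w)\big].$$
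All terms are non-negative, and $1-\alpha\ge c_0/R$. So $g(u_i)\le IE_n$, and both $\nabla g(u_i)$ and $\nabla g(\bar x[n])$ are within $CE_n^\theta$ of $\nabla g(w)$.

(c) The point $x_i[n]$ is a convex combination of feasible points, with weight $\Pi_{k,n}(W^{n-k})_{ij}$ on $x_j[k]$. Thus $\bar x[n]$ has weight $\Pi_{k,n}/I$ on each $x_j[k]$, and (A.2) gives (A.5).

Choose $B$ so that all entries of $W^B$ are at least $(1-\epsilon)/I$. Then $x_j[k]$ is a convex combination of feasible points with weight $(1-\epsilon)\Pi_{k-B,k}$ on $\bar x[k-B]$. Concavity gives (A.6).

(d) Use (A.6) with $\epsilon=1/2$ for $k\ge B$, and (A.1) for $k<B$. In both cases
$$g(x_j[k])\ge c\,\delta_{\max(k-B,0)}\ge c'R^{-(n-k)}\sigma_n .$$
The first bound follows from (A2). The second follows from (A.5), (A.1) and (A.2). The last two follow because $\sum\rho^rR^{2r}<\infty$. ∎

### A.4. Proof of Proposition A.2

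We have $\delta_n\ge\Pi_{k,n}\delta_k\ge e^{-C(t_n-t_k)}\delta_k$. So once $g_l(\xi(t))$ is positive, it stays positive. Hence $[0,1]$ splits into finitely many intervals, on the interior of each of which $\mathcal A(\xi(t))$ is constant.

Fix a compact interval $[t',t'']$ in one such interior, with active set $\mathcal A$. Let $\mathcal J_\nu=\{n:t_n-t_{n_\nu}\in[t',t'']\}$. On these steps, as $\nu\to\infty$, the depths of the constraints in $\mathcal A$ tend uniformly to zero, and the other depths are bounded below.

The *weight* of a set of steps is the sum of their step sizes. We will discard subsets of $\mathcal J_\nu$ whose weight tends to zero. All $o(1)$ terms are uniform over the retained steps.

**Step 1: almost all steps are fresh.** We have $\sigma_{n+1}=\min(\delta_{n+1},R\sigma_n)$. Thus $\sigma_{n+1}\ge(1-\alpha[n])\sigma_n$ always, and $\sigma_{n+1}=R\sigma_n$ if $n+1$ is not fresh. If $N_n$ of the indices up to $n$ are not fresh, then
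$$\max_{\mathcal K}g\ge\sigma_n\ge R^{N_n}e^{-Ct_n}\delta_0 ,$$
so $N_n\le C(1+t_n)$.

Also $\alpha[n]t_n\to0$, since $\alpha[n]t_n\le\alpha[n]t_k+\sum_{r\ge k}\alpha[r]^2$ for every $k\le n$. Discard each $n\in\mathcal J_\nu$ for which $n$ or $n+1$ is not fresh for some constraint. The discarded weight is at most $C\alpha[n_\nu](1+t_{n_\nu})\to0$.

**Step 2: the depth gain is small.** Let $l\in\mathcal A$. Put $\gamma=0$ if $g_l$ is affine, and $\gamma=(1-p)/\theta$ otherwise. The hypothesis $p>1/q$ says exactly that $\gamma<1$. Consider
$$Y_n=\delta_{n+1}^{1-\gamma}-\big((1-\alpha[n])\delta_n\big)^{1-\gamma}.$$
At every step, $0\le Y_n\le\delta_{n+1}^{1-\gamma}-\delta_n^{1-\gamma}+\alpha[n]\delta_n^{1-\gamma}$. Hence $\sum_{\mathcal J_\nu}Y_n\to0$.

At a retained step, $\delta_{n+1}\le R\delta_n$. By concavity of $t^{1-\gamma}$,
$$Y_n\ge(1-\gamma)\,\delta_{n+1}^{-\gamma}\,\alpha[n]E_n\ge c\,\alpha[n]E_n/\delta_n^\gamma .$$
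By Markov's inequality, after discarding a further set of vanishing weight, $E_n/\delta_n^\gamma=o(1)$. In particular $E_n=o(1)$.

If $g_l$ is not affine, Proposition A.1(b),(d) and freshness now give
$$|\mu_i|\,\|\nabla g(u_i)-\nabla g(\bar x)\|\le C(E_n/\delta_n^\gamma)^\theta=o(1),\qquad\|e_i\|\le C\delta_n^{\,p-1/q}=o(1).\tag{A.7}$$
If $g_l$ is affine, both left sides are zero.

**Step 3: the multipliers absorb the singular terms.** By (T), Proposition A.1(a) and uniform continuity,
$$b_i^m=\sum_j\nabla_{x^m}\varphi_j(\bar x,g(\bar x))+o(1).$$
For $l\notin\mathcal A$, the quantity $\sigma_n=\delta_n$ is bounded below. So (T) also gives $\mu_{il}=\sum_j\partial_l\varphi_j(\bar x,g(\bar x))+o(1)$ and $e_{il}=o(1)$. Combining these facts with (A.3), (A.4) and (A.7), we get
$$\nabla_mF_{\mathcal A}(\bar x)+s_i^m=\sum_{l:\,m(l)=m}\kappa_{il}\nabla g_l(u_i)+o(1).\tag{A.8}$$
Here $\kappa_{il}=\lambda_{il}-\mu_{il}$ for $l\in\mathcal A$, and $\kappa_{il}=\lambda_{il}$ otherwise.

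The left side of (A.8) is bounded. Every $l$ with $\kappa_{il}\ne0$ has $g_l(u_i)=o(1)$, by Proposition A.1(b) or by complementarity. By (A1) and compactness, the gradients of nearly active constraints are uniformly independent. Hence the $\kappa_{il}$ are bounded.

**Step 4: descent.** For $l\notin\mathcal A$, concavity and complementarity give
$$\lambda_{il}\langle\nabla g_l(u_i),v_i^m\rangle\le\lambda_{il}\big(g_l(u_i)-g_l(x_i)\big)\le0.$$
For $l\in\mathcal A$, concavity gives
$$\langle\nabla g_l(u_i),u_i^m-\bar x^m\rangle\le g_l(u_i)-\delta_n\le\langle\nabla g_l(\bar x),u_i^m-\bar x^m\rangle .$$
The middle term is $o(1)$, and the outer terms differ by $o(1)$. Since $x_i^m-\bar x^m=o(1)$, it follows that $\langle\nabla g_l(u_i),v_i^m\rangle=o(1)$.

Thus (A.8) yields $\langle\nabla_mF_{\mathcal A}(\bar x)+s_i^m,v_i^m\rangle\le o(1)$. Divide by $I_m$, sum over $i$ and $m$, and use (F2). Since $\bar x^m[n+1]-\bar x^m[n]=\alpha[n]I_m^{-1}\sum_iv_i^m$ and $F_{\mathcal A}$ is $C^1$ near $\xi([t',t''])$,
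$$F_{\mathcal A}(\bar x[n+1])-F_{\mathcal A}(\bar x[n])\le\alpha[n]\Big(-\tau\sum_i\|v_i\|^2+o(1)\Big).$$
At discarded steps the left side is $O(\alpha[n])$, and the $v_i$ are always bounded. Summing and passing to the limit, we obtain
$$F(\xi(t''))-F(\xi(t'))\le-\tau\limsup_\nu\sum_{n\in\mathcal J_\nu}\alpha[n]\sum_i\|v_i[n]\|^2 .\tag{A.9}$$
By continuity, $F\circ\xi$ is non-increasing on all of $[0,1]$.

**Step 5: stationarity.** Suppose $F\circ\xi$ is constant. Then the right side of (A.9) vanishes for every admissible interval. By Cauchy–Schwarz, $\xi$ is a constant $z$, so $\mathcal A=\mathcal A(z)$. We can also choose retained steps along which all $v_i\to0$.

Along these steps $u_i^m\to z^m$ and $s_i\to0$. Also $\lambda_{il}=0$ eventually for $l\notin\mathcal A$. By (A.8) and linear independence, $\kappa_{il}\to\beta_l$ for $l\in\mathcal A$, where $\nabla F_{\mathcal A}(z)=\sum_{l\in\mathcal A}\beta_l\nabla g_l(z)$.

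Finally, average the inequalities $\kappa_{il}+\mu_{il}=\lambda_{il}\ge0$ over $i$. This gives $\beta_l+\sum_jc_{jl}[n]\ge o(1)$, and hence $\beta_l+c_l(z)\ge0$. ∎

### A.5. Proof of Theorem 3.2

Part (a) follows from Proposition A.1(a).

For (b), take a limit curve with $\xi(0)=z$. All its points are limit points of $\bar x[n]$, so $F\circ\xi\ge F(z)$. By Proposition A.2, $F\circ\xi$ is constant and $z$ is stationary.

For (c), suppose that $F(\bar x[n])$ does not converge. Choose $\ell<\ell'$ strictly between its lower and upper limits, with $\ell$ not a stationary value. There are indices $n_\nu\to\infty$ and $n'_\nu>n_\nu$ such that
$$F(\bar x[n_\nu])\le\ell<F(\bar x[n])\quad\text{for }n_\nu<n\le n'_\nu,\qquad F(\bar x[n'_\nu])\ge\ell'.$$
Pass to a limit curve. It has $F(\xi(0))=\ell$, so $F\circ\xi\le\ell$. This forces $t_{n'_\nu}-t_{n_\nu}>1$ for large $\nu$, and then $F\circ\xi\ge\ell$. By Proposition A.2, $\xi(0)$ is stationary, contradicting the choice of $\ell$. So $F(\bar x[n])$ converges, and (b) applies to every limit point. ∎

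## Appendix B. Proof of Theorem 3.3

Here subscripts denote coordinates. For small $r$, consider
$$\Omega=\{x:\ 0<x_1<r,\ \ x_2>0,\ \ 0<g(x)\le x_1^q\}.$$
This set has nonempty interior, and $x_2>0$ on its closure. The closure contains no stationary point. Indeed, where $g>0$ we have $\partial F/\partial x_2\ne0$, and where $g=0$ the vector $\varepsilon e_1$ is not a multiple of $\nabla g$. It therefore suffices to show that $\Omega$ is invariant.

Let $x\in\Omega$, $g=g(x)$, $v=u-x$ and $J=-\nabla g/q$. The optimality condition of the subproblem reads
$$\lambda J(u)=J(x)-g^\theta(\varepsilon e_1+\tau_1v),\qquad\lambda\ge0,\quad\lambda g(u)=0 .\tag{B.1}$$
As $r\to0$, the right side tends uniformly to $(0,1)$. Hence $\lambda>0$ and $g(u)=0$. It follows that $u\to(0,1)$, $\lambda\to1$ and $v\to0$.

We first show that $u_1<x_1$. Otherwise $u_2^q\le x_2^q+g$, so $v_2\le Cg$. The second coordinate of (B.1) then gives $\lambda\ge1-Cg$. The first coordinate gives $(1-Cg)x_1^{q-1}\le x_1^{q-1}-\varepsilon g^\theta$. This is impossible for small $r$, because $\theta<1$.

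On the other hand, $g^\theta\le x_1^{q-1}$ in $\Omega$. So for small $r$, the first coordinate of (B.1) gives
$$u_1=\omega x_1,\qquad(1-2\varepsilon)^{1/(q-1)}\le\omega<1 .$$

Consider the convex function $\psi(x)=|x_1|^q-g(x)$. It satisfies $\psi(x)\ge0$ and $\psi(u)=\omega^qx_1^q$. Both $1-u_2^q$ and $1-x_2^q$ lie in $[0,2x_1^q]$, so $v_2=O(x_1^q)$. Therefore
$$\psi(u)-\psi(x)-\langle\nabla\psi(x),v\rangle=2x_1^q\big(\omega^q-1-q(\omega-1)\big)+O(x_1^{2q}).$$
If $\varepsilon$ and then $r$ are chosen small, the right side is at most $\psi(u)$. Thus $\langle\nabla\psi(x),v\rangle\ge-\psi(x)$, and convexity gives $\psi(x+\alpha v)\ge(1-\alpha)\psi(x)\ge0$.

The other conditions defining $\Omega$ are preserved because $0<u_1<x_1$, $u_2>0$ and $\alpha<1$. ∎

## Appendix C. Proof of Theorem 3.4

We first compute the step at times when the depth is nearly the smallest seen so far. At such times, old gradients cannot dominate the estimates. Put $\chi=2/a(z)$ if $p=1/2$, and $\chi=0$ otherwise. Let $w=-\chi Q^{-1}h_T$, so that $\Lambda(z)=\frac12\langle w,Qw\rangle$.

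**Lemma C.1.** *Consider a sequence of runs satisfying (A.1) with a common $c_0$, and a time $n$ in each. Suppose that along the sequence,*
$$n\to\infty,\qquad\bar x[n]\to z,\qquad\alpha[n-r]\to0\ \text{ for each fixed }r\ge0,\qquad\frac{\delta_n}{\min_{k\le n}\delta_k}\to1 .$$
*Then*
$$\frac{u_i[n]-\bar x[n]}{\sqrt{\delta_n}}\to w\quad\text{for all }i,\qquad\frac{\delta_{n+1}-\delta_n}{\alpha[n]\delta_n}\to\Lambda(z)-1 .$$

*Proof.* Fix $r$. By (A.6), with $\epsilon$ arbitrary, $\liminf g(x_j[n-r])/\delta_n\ge1$ for every $j$. Since $\Pi_{n-r,n}\to1$, inequality (A.5) then forces
$$g(x_j[n-r])/\delta_n\to1,\qquad D(x_j[n-r],\bar x[n])=o(\delta_n).$$
By (A.2), $\nabla g(x_j[n-r])-\nabla g(\bar x[n])=o(\sqrt{\delta_n})$. By Proposition A.1(a), $x_j[n-r]\to z$.

Eventually $\sigma_n\ge\delta_n/2$, so Proposition A.1(d) supplies the domination needed in (T). Since $c_j=p\,a_j\,g^{p-1}$, we obtain
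$$b_i\to\nabla h(z),\qquad\delta_n^{1-p}\mu_i\to p\,a(z),\qquad e_i=o(\delta_n^{\,p-1/2}).$$
Substitute (A.3) in (A.4) and divide by $\mu_i$:
$$\frac{\lambda_i}{\mu_i}\nabla g(u_i)=\nabla g(\bar x[n])+\sqrt{\delta_n}\,\big(\chi(\nabla h(z)+s_i)+o(1)\big).\tag{C.1}$$

The right side tends to $\nabla g(z)\ne0$. So eventually $\lambda_i>0$ and $g(u_i)=0$. Any limit point $u$ of $u_i$ has the same inner normal as $z$, so the segment $[u,z]$ lies in $\partial\mathcal K$. Since $Q$ is positive definite, $u=z$. Hence $u_i\to z$, $\lambda_i/\mu_i\to1$ and $s_i\to0$.

Let $w_i=u_i-\bar x[n]$. Projecting (C.1) onto $\nabla g(\bar x[n])^\perp$ gives
$$P\nabla^2g(z)w_i=\chi\sqrt{\delta_n}\,h_T+o(\sqrt{\delta_n}+\|w_i\|).$$
Taylor's formula gives
$$0=g(u_i)=\delta_n+\langle\nabla g(\bar x[n]),w_i\rangle+\tfrac12\langle w_i,\nabla^2g(z)w_i\rangle+o(\|w_i\|^2).\tag{C.2}$$
In particular, $w_i-Pw_i=o(\sqrt{\delta_n}+\|w_i\|)$. Together, these relations show that $w_i/\sqrt{\delta_n}\to w$.

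Now (C.2) yields $\langle\nabla g(\bar x[n]),w_i\rangle/\delta_n\to\Lambda(z)-1$. The second claim follows from
$$\delta_{n+1}=\delta_n+\frac{\alpha[n]}I\sum_i\langle\nabla g(\bar x[n]),w_i\rangle+O(\alpha[n]^2\delta_n).\qquad∎$$

### C.1. Proof of Theorem 3.4(a)

Runs with a common starting point and $\alpha[0]\le1-1/R$ satisfy (A.1) with $c_0=1$. Put $\kappa=(1-\Lambda(z))/4$ and $C_1=\|w\|+1$. Arguing by contradiction from Lemma C.1, we find $\eta\in(0,1-1/R)$ and $N$ with the following property. Whenever such a run has
$$\alpha[0]\le\eta,\qquad n\ge N,\qquad\|\bar x[n]-z\|\le\eta,\qquad\delta_n\le(1+\eta)\min_{k\le n}\delta_k,\tag{C.3}$$
it satisfies $\delta_{n+1}\le(1-2\kappa\alpha[n])\delta_n$ and $\|\bar x[n+1]-\bar x[n]\|\le C_1\alpha[n]\sqrt{\delta_n}$. These imply
$$\sqrt{\delta_{n+1}}\le(1-\kappa\alpha[n])\sqrt{\delta_n},\qquad\|\bar x[n+1]-\bar x[n]\|\le\frac{C_1}\kappa\big(\sqrt{\delta_n}-\sqrt{\delta_{n+1}}\big).\tag{C.4}$$

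Let $C_0=1+2C_1/\kappa$ and $U=\{x:\|x-z\|+C_0\sqrt{|g(x)|}<\eta\}$. Given $X$, take $\alpha[0]\le\eta$ so small that, from every $x\in X$:

- the first $N$ steps have total length at most $\sqrt{g(x)}$;
- $\delta_k\le(1+\eta)\delta_{k'}$ for all $k,k'\le N$.

Then (C.3) holds at $n=N$. As long as it holds, (C.4) shows that the depth decreases and that the whole path has length at most $C_0\sqrt{g(x)}$. By induction, (C.3) holds for all $n\ge N$.

Since $\sum\alpha[n]=\infty$, we get $\delta_n\to0$. Hence $\bar x[n]$ converges, uniformly in $x\in X$, to a boundary point $\Phi(x)$ with $\|\Phi(x)-x\|\le C_0\sqrt{g(x)}$. By Proposition A.1(a), every node has the same limit.

It remains to reach $z$ itself. By (F1), each iterate depends continuously on $x$, so $\Phi$ is continuous. Near $z$ the boundary is a graph over $T$. For $t$ in a small closed ball $\mathcal B\subset T$ centered at $0$, let $\zeta(t)$ be the nearby boundary point with $P(\zeta(t)-z)=t$.

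Put $x(t)=\zeta(t)+\epsilon\nabla g(z)$ and $X=x(\mathcal B)$. For small $\epsilon>0$, we have $X\subset U\cap\operatorname{int}\mathcal K$. The continuous map
$$t\mapsto P\big(x(t)-\Phi(x(t))\big)=t-P\big(\Phi(x(t))-z\big)$$
has norm $O(\sqrt\epsilon)$, so it sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $t$. There $P(\Phi(x(t))-z)=0$, and hence $\Phi(x(t))=z$. ∎

### C.2. Proof of Theorem 3.4(b)

Suppose that $\bar x[n]\to z$. Then $0<\delta_n\to0$, so $\delta_{n+1}<\min_{k\le n}\delta_k$ for infinitely many $n$. At these times,
$$(1-\alpha[n])\delta_n\le\delta_{n+1}<\min_{k\le n}\delta_k ,$$
so Lemma C.1 applies. Since $\Lambda(z)>1$, it gives $\delta_{n+1}>\delta_n$ for all large such $n$, a contradiction. ∎
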